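\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hh}{\widehat{H}_\alpha}

\begin{document}

\title{\bf A short proof of an exponential stability criterion for multi-dimensional systems driven by a symmetric $\alpha$-stable process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Zhang, Liu and Shen gave a criterion for the $p$th moment and almost sure exponential stability of $dy=f(y)dt+g(y)dZ$ in $\R^n$, where $Z$ is a scalar symmetric $\alpha$-stable process, $1<\alpha<2$ and $0<p<\alpha-1$. We give a short proof of their criterion, which also improves its constants. The coefficients are Lipschitz and satisfy $|f(y)|\le L_f|y|$, $|g(y)|^2\le L_g|y|^2$ and $|y^\top g(y)|^2\ge\rho_1|y|^4$. The constant $L_g$ is normalized as in their proof and examples; we show that the criterion is false if $L_g$ is instead the Lipschitz constant of $g$, as printed in their assumption. The main step bounds the jump integral by one substitution and the Cauchy--Schwarz inequality.

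\medskip
\noindent{\bf Keywords:} Stabilization by noise; Symmetric $\alpha$-stable process; Moment exponential stability; Almost sure exponential stability

\section{Introduction}

Noise can make an unstable dynamical system stable. For stochastic differential equations (SDEs) driven by Brownian motion this effect is well understood (see, e.g., Khasminskii \cite{Kh}, Mao \cite{Mao}). For instance, Mao \cite{Mao} showed that multiplicative noise stabilizes a drift of linear growth when the radial part of the noise is strong enough.

Perturbations with jumps lead to SDEs driven by L\'evy processes, and Lyapunov methods have been extended to them (see, e.g., Applebaum and Siakalli \cite{AS}, Chao et al. \cite{CWZZ}). These works assume that the jump coefficient is square integrable. They therefore do not cover a symmetric $\alpha$-stable (S$\alpha$S) process with $1<\alpha<2$, whose variance is infinite. Recently, Zhang \cite{Zh} studied scalar linear systems with sampled $\alpha$-stable feedback. Zhang, Liu and Shen \cite[Theorems 4.1 and 5.1]{ZLS} obtained an explicit stability criterion for nonlinear multi-dimensional stochastic systems (MSSs) driven by a scalar S$\alpha$S process.

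The proof in \cite{ZLS}, which is the only one we know, is long. It shows that the solution avoids the origin by estimating the generator on $|y|^{-p}$ over four regions. It then splits the jump integral for $|y|^p$ into a radial term and a transverse term. The radial term is found from two lemmas on oscillatory integrals and the tail asymptotics of the stable density. The transverse term is estimated over four more regions, one of which is divided again. A second-moment estimate and a Borel--Cantelli argument complete the proof.

In this paper we give a shorter proof. We keep from \cite{ZLS} the Lyapunov function $|y|^p$ and the splitting into two terms, and we replace the three main arguments.
\begin{itemize}
\item The solution avoids the origin because $|y(t)|^2$ is a stochastic exponential.
\item The radial term follows from Euler's Gamma integral, the L\'evy--Khintchine formula and Fubini's theorem.
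\item The transverse term is bounded on the whole line at once, by one substitution and the Cauchy--Schwarz inequality.
\end{itemize}
The first two arguments adapt standard devices, and the third is the main new point. It replaces the correction $K_2\sqrt{L_g-\rho_1}+K_3(L_g-\rho_1)$ in the rate of \cite{ZLS} by a single term $K\sqrt{L_g-\rho_1}$ with $K<K_2$, for every $p\in(0,\alpha-1)$. Here $L_g$ is a bound for $|g(y)|^2/|y|^2$, which is how \cite{ZLS} uses it. The printed assumption of \cite{ZLS} lacks the square and has to be corrected (Remarks \ref{re:Lg} and \ref{re:counter}).

Section 2 lists the assumptions and the facts from stochastic calculus that we use. Section 3 shows that nonzero solutions stay nonzero. Section 4 estimates the jump integral and proves the moment bound. Section 5 gives the almost sure bound and recovers the theorems of \cite{ZLS}. Section 6 compares the constants in an example.

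\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\top$ for transposition. Complex powers are principal values. On a filtered probability space satisfying the usual conditions, let $Z$ be a real c\`adl\`ag L\'evy process with $\E e^{iuZ_t}=e^{-t|u|^\alpha}$, where $1<\alpha<2$. Its L\'evy measure is
\[
\nu(dz)=C_\alpha|z|^{-1-\alpha}dz,\qquad
C_\alpha=\frac{\alpha2^{\alpha-1}\Gamma(\frac{1+\alpha}{2})}{\sqrt\pi\,\Gamma(1-\frac\alpha2)},
\]
and its jump measure is denoted by $N(dt,dz)$. Since $\int_\R(z^2\wedge|z|)\,\nu(dz)<\infty$, the process $Z$ is a martingale, and the L\'evy--Khintchine formula reads
\begin{equation}\label{LK}
\int_\R(1-e^{-irz}-irz)\,\nu(dz)=r^\alpha,\qquad r>0.
\end{equation}

We study the MSS
\begin{equation}\label{model}
dy(t)=f(y(t))\,dt+g(y(t-))\,dZ_t,\qquad y(0)=y_0\in\R^n.
\end{equation}

\begin{assumption}\label{A1}
The maps $f,g:\R^n\to\R^n$ are globally Lipschitz, and there are $L_f,L_g>0$ such that $|f(y)|\le L_f|y|$ and $|g(y)|^2\le L_g|y|^2$ for all $y\in\R^n$.
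\end{assumption}

\begin{assumption}\label{A2}
There is $\rho_1\in(0,L_g]$ such that $|y^\top g(y)|^2\ge\rho_1|y|^4$ for all $y\in\R^n$.
\end{assumption}

Assumption \ref{A1} ensures that \eqref{model} has a unique global c\`adl\`ag solution, which is identically zero if $y_0=0$.

\begin{remark}\label{re:Lg}
Assumption 2.1 of \cite{ZLS} is printed with $|g(x)-g(y)|\le L_g|x-y|$ and $g(0)=0$. However, the proof there uses $|g(y)|^2\le L_g|y|^2$, and so do both examples; see \cite[(3.8), Remark 5.1 and Section 6]{ZLS}. We follow this usage. The printed assumption implies ours with the same $L_g$ when $L_g\le1$, and with $L_g^2$ in place of $L_g$ in general.
\end{remark}

For $y\neq0$ put
\[
a(y)=\frac{y^\top g(y)}{|y|^2},\qquad
b(y)=\Bigl(\frac{|g(y)|^2}{|y|^2}-a(y)^2\Bigr)^{1/2},\qquad
c(y)=\frac{y^\top f(y)}{|y|^2},
\]
and let $a(0)=b(0)=c(0)=0$. Thus $a$ and $b$ measure the radial and transverse parts of the noise, and
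\begin{equation}\label{jump}
|y+g(y)z|^2=|y|^2\bigl((1+a(y)z)^2+b(y)^2z^2\bigr).
\end{equation}
We write $a_t,b_t,c_t$ for the values of $a,b,c$ at $y(t-)$. These processes are predictable, and they are bounded by Assumption \ref{A1}.

Besides It\^o's formula and the compensation formula for $N$, we use two textbook facts.
\begin{itemize}
\item[(F1)] If $X$ is a real semimartingale, then $dY_t=Y_{t-}dX_t$ has a unique c\`adl\`ag adapted solution with a given initial value, namely the Dol\'eans-Dade exponential $Y_0\mathcal E(X)$. If $Y_0\ne0$ and $X$ has no jump equal to $-1$, then $Y_t$ and $Y_{t-}$ never vanish \cite[Theorem I.4.61]{JS}.
\item[(F2)] A nonnegative c\`adl\`ag local martingale $U$ with constant $U_0$ is a supermartingale. Hence $\E U_t\le U_0$ and $\Pp(\sup_{t\ge0}U_t>R)\le U_0/R$ for $R>0$.
\end{itemize}

\section{Non-vanishing of solutions to MSS (\ref{model})}

This section provides what is needed to apply It\^o's formula to $|y|^p$.

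\begin{theorem}\label{th:nonzero}
Let Assumption \ref{A1} hold and let $y_0\ne0$. Then, almost surely, $y(t)\ne0$ and $y(t-)\ne0$ for all $t>0$.
\end{theorem}

\begin{proof}
Let $[Z]_t=\sum_{s\le t}(\Delta Z_s)^2$. Integration by parts gives
\[
d|y(t)|^2=|y(t-)|^2dX_t,\qquad dX_t=2c_t\,dt+2a_t\,dZ_t+(a_t^2+b_t^2)\,d[Z]_t.
\]
Since $1+\Delta X_t=(1+a_t\Delta Z_t)^2+(b_t\Delta Z_t)^2$, a jump $\Delta X_t=-1$ requires $a_t\Delta Z_t=-1$. By the compensation formula, the expected number of such times is $\E\int_0^\infty\nu(\{z:a_tz=-1\})\,dt$. This is zero because $\nu$ has no atoms. Now apply (F1).
\end{proof}

In particular, almost every path is bounded away from the origin on bounded time intervals. It\^o's formula therefore holds for $V(y(t))$ whenever $V\in C^2(\R^n\setminus\{0\})$: apply it to a function in $C^2(\R^n)$ that equals $V$ on $\{|y|>1/k\}$, and let $k\to\infty$.

\section{$p$th moment exponential stability of solutions to MSS (\ref{model})}

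Fix $p\in(0,\alpha-1)$. For $a\in\R$ and $b\ge0$ define
\[
F(a,b,z)=\bigl((1+az)^2+b^2z^2\bigr)^{p/2}-1-paz,\qquad
J(a,b)=\int_\R F(a,b,z)\,\nu(dz).
\]
Taylor's formula near $z=0$ and linear growth elsewhere show that
\begin{equation}\label{Fbound}
|F(a,b,z)|\le C(z^2\wedge|z|),
\end{equation}
with $C$ uniform for $(a,b)$ in a bounded set. So $J$ is well defined. We shall bound it in terms of the constants
\begin{equation}\label{const}
\Hh(p)=-\frac{\Gamma(\alpha-p)\cos\frac{(\alpha-p)\pi}{2}}{\Gamma(1-p)\cos\frac{p\pi}{2}},\qquad
\kappa_\alpha=C_\alpha\int_\R(1+v^2)^{\frac{\alpha-3}{2}}dv.
\end{equation}
Both are positive and finite, since $1<\alpha-p<\alpha<2$. By the identity $\Gamma(1+p)\Gamma(1-p)=\pi p/\sin\pi p$, the first is the constant $\Hh(p)$ of \cite[(4.18)]{ZLS}. The next two lemmas treat the radial and transverse terms.

\begin{lemma}\label{le:radial}
For $a\in\R$, we have $J(a,0)=-p\Hh(p)|a|^\alpha$.
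\end{lemma}

\begin{proof}
By the scaling and symmetry of $\nu$, it suffices to take $a=1$. For $\Re\zeta>0$, Euler's integral gives $\Gamma(1-p)\zeta^{p-1}=\int_0^\infty e^{-\zeta r}r^{-p}dr$. Integrating this identity from $\zeta$ to $\zeta+iz$, where $z\in\R$, and subtracting the linear term, we get
\[
G_\zeta(z):=(\zeta+iz)^p-\zeta^p-ipz\zeta^{p-1}
=\frac{p}{\Gamma(1-p)}\int_0^\infty e^{-\zeta r}(1-e^{-irz}-irz)\,r^{-1-p}dr.
\]
By scaling, $\int_\R|1-e^{-irz}-irz|\,\nu(dz)$ is a finite constant times $r^\alpha$. Hence Fubini's theorem applies, and \eqref{LK} yields
\begin{equation}\label{Gint}
\int_\R G_\zeta(z)\,\nu(dz)=\frac{p}{\Gamma(1-p)}\int_0^\infty e^{-\zeta r}r^{\alpha-p-1}dr
=\frac{p\,\Gamma(\alpha-p)}{\Gamma(1-p)}\,\zeta^{p-\alpha}.
\end{equation}
Take $\zeta=\varepsilon+i$ with $0<\varepsilon\le1$. Then $|G_\zeta(z)|\le C(z^2\wedge|z|)$ uniformly in $\varepsilon$, by Taylor's formula for $|z|\le\frac12$ (where $|\zeta+iz|\ge\frac12$) and linear growth elsewhere. Since $\Re(ix)^p=|x|^p\cos\frac{p\pi}2$ for real $x$, we have $\Re G_\zeta(z)\to F(1,0,z)\cos\frac{p\pi}2$ as $\varepsilon\downarrow0$. Dominated convergence in the real part of \eqref{Gint} gives
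\[
J(1,0)\cos\frac{p\pi}{2}=\frac{p\,\Gamma(\alpha-p)}{\Gamma(1-p)}\cos\frac{(\alpha-p)\pi}{2}.\qedhere
\]
\end{proof}

The value in Lemma \ref{le:radial} is not new. It is obtained in \cite{ZLS}, whose Lemma 4.1 also uses a damped Gamma integral, and the reciprocal of $\Hh(p)$ appears in \cite{Zh}. Salminen and Yor \cite[Section 5]{SY} evaluate the same integral for $\alpha-1<p<\alpha$.

\begin{lemma}\label{le:transverse}
For $a\in\R$ and $b\ge0$, we have $J(a,b)-J(a,0)\le p\,\kappa_\alpha\,b\,(a^2+b^2)^{\frac{\alpha-1}{2}}$.
\end{lemma}

\begin{proof}
Write $F(a,b,z)-F(a,0,z)=\int_0^b\partial_sF(a,s,z)\,ds$. The integrand is nonnegative, so Tonelli's theorem gives
\[
J(a,b)-J(a,0)=p\int_0^bI(s)\,ds,\qquad
I(s)=C_\alpha\int_\R s\bigl((1+az)^2+s^2z^2\bigr)^{\frac p2-1}|z|^{1-\alpha}dz.
\]
For $0<s\le b$, substitute $z=1/(sv-a)$. Then $1+az=svz$ and $|dz|=sz^2|dv|$, so
\[
I(s)=C_\alpha\int_\R s^p\,|sv-a|^{\alpha-1-p}(1+v^2)^{\frac p2-1}dv.
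\]
Let $r=\sqrt{a^2+b^2}$. We have $s\le r$, and $|sv-a|\le r\sqrt{1+v^2}$ by the Cauchy--Schwarz inequality. As $\alpha-1-p>0$, it follows that $I(s)\le\kappa_\alpha r^{\alpha-1}$. Integrating over $s\in(0,b]$ proves the lemma.
\end{proof}

We can now prove the moment estimate. Set
\begin{equation}\label{lambda}
K=\kappa_\alpha L_g^{\frac{\alpha-1}{2}},\qquad
\lambda(p)=\Hh(p)\rho_1^{\alpha/2}-L_f-K\sqrt{L_g-\rho_1}.
\end{equation}

\begin{theorem}\label{th:moment}
Let Assumptions \ref{A1} and \ref{A2} hold. For every $p\in(0,\alpha-1)$ and $y_0\in\R^n$,
\begin{equation}\label{moment}
\E|y(t)|^p\le|y_0|^pe^{-p\lambda(p)t},\qquad t\ge0.
\end{equation}
Moreover, $\lambda(p)>0$ for all sufficiently small $p$ if
\begin{equation}\label{cond}
-\Gamma(\alpha)\cos\frac{\alpha\pi}{2}\,\rho_1^{\alpha/2}>L_f+K\sqrt{L_g-\rho_1}.
\end{equation}
\end{theorem}

\begin{proof}
The last assertion holds because $\Hh(p)\to-\Gamma(\alpha)\cos\frac{\alpha\pi}2$ as $p\downarrow0$, by \eqref{const}.

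For \eqref{moment} we may assume $y_0\ne0$. Let $H(t)=e^{p\lambda(p)t}|y(t)|^p$. Theorem \ref{th:nonzero}, It\^o's formula and \eqref{jump} give
\[
dH(t)=H(t-)\Bigl[p\bigl(\lambda(p)+c_t\bigr)dt+pa_t\,dZ_t+\int_\R F(a_t,b_t,z)\,N(dt,dz)\Bigr].
\]
The process $H(t-)$ is locally bounded, so by \eqref{Fbound} we may compensate the last term. Since $Z$ is a martingale, we obtain a local martingale $M$ with $M(0)=0$ and
\[
H(t)=|y_0|^p+M(t)+\int_0^tH(s-)\bigl[p\lambda(p)+pc_s+J(a_s,b_s)\bigr]ds.
\]
As $y(s-)\neq0$, the assumptions give $c_s\le L_f$, $a_s^2\ge\rho_1$ and $a_s^2+b_s^2\le L_g$. In particular $b_s\le\sqrt{L_g-\rho_1}$. By Lemmas \ref{le:radial} and \ref{le:transverse},
\[
pc_s+J(a_s,b_s)\le pL_f-p\Hh(p)\rho_1^{\alpha/2}+pK\sqrt{L_g-\rho_1}=-p\lambda(p).
\]
Therefore
\begin{equation}\label{dom}
0\le e^{p\lambda(p)t}|y(t)|^p\le|y_0|^p+M(t),\qquad t\ge0.
\end{equation}
The right-hand side is a nonnegative local martingale, so (F2) gives \eqref{moment}.
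\end{proof}

\section{Almost sure exponential stability of solutions to MSS (\ref{model})}

Inequality \eqref{dom} also controls the sample paths.

\begin{theorem}\label{th:as}
Let Assumptions \ref{A1} and \ref{A2} hold. For every $p\in(0,\alpha-1)$ and $y_0\ne0$,
\begin{equation}\label{as}
\limsup_{t\to\infty}\frac1t\log|y(t)|\le-\lambda(p)\qquad\text{a.s.}
\end{equation}
In particular, \eqref{model} is almost surely exponentially stable under \eqref{cond}.
\end{theorem}

\begin{proof}
By \eqref{dom} and (F2), $\sup_{t\ge0}e^{p\lambda(p)t}|y(t)|^p$ is almost surely finite. Take logarithms and divide by $pt$.
\end{proof}

To recover the results of \cite{ZLS}, it remains to compare constants. With $\ell=L_g^{(\alpha-1)/2}$, the constants in \cite[(4.30), (4.31)]{ZLS} are
\begin{align*}
K_2&=C_\alpha\Bigl(\frac43\Bigr)^{1+\alpha}\Bigl[\frac{25\max\{1,\ell\}^2}{12(2-\alpha)}
+4\max\Bigl\{1,\bigl(4\sqrt{L_g/\rho_1}\bigr)^{\alpha-1}\Bigr\}\Bigl(4+\frac52\log\frac54\Bigr)\ell\Bigr],\\
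K_3&=\frac{16C_\alpha}{9(2-\alpha)}4^{\alpha-2}L_g^{\frac{\alpha-2}{2}}
+\frac{256C_\alpha L_g}{\alpha\rho_1^2}\bigl(4^\alpha L_g^{\alpha/2}-4^{-\alpha}\rho_1^{\alpha/2}\bigr)\\
&\quad+C_\alpha4^{-\alpha}\rho_1^{\alpha/2}\max\Bigl\{\frac4{\rho_1},\,2^{3-\alpha}\rho_1^{\frac{\alpha-3}{2}}\Bigr\}
\max\Bigl\{1,\,4^{\alpha-1}\rho_1^{\frac{1-\alpha}{2}}\Bigr\}.
\end{align*}

\begin{corollary}[Theorems 4.1 and 5.1 of \cite{ZLS}]\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold, and put
\[
\lambda_*(p)=\Hh(p)\rho_1^{\alpha/2}-L_f-K_2\sqrt{L_g-\rho_1}-K_3(L_g-\rho_1).
\]
For every $p\in(0,\alpha-1)$, the estimates \eqref{moment} (for all $y_0$) and \eqref{as} (for $y_0\neq0$) hold with $\lambda_*(p)$ in place of $\lambda(p)$. Moreover, $\lambda_*(p)>0$ for all sufficiently small $p$ if
\begin{equation}\label{condZLS}
-\Gamma(\alpha)\cos\frac{\alpha\pi}{2}\,\rho_1^{\alpha/2}>L_f+K_2\sqrt{L_g-\rho_1}+K_3(L_g-\rho_1).
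\end{equation}
\end{corollary}

\begin{proof}
Since $(1+v^2)^{(\alpha-3)/2}\le\min\{1,|v|^{\alpha-3}\}$ and $\ell\le\max\{1,\ell\}^2$,
\[
K\le C_\alpha\Bigl(\frac{2}{2-\alpha}+2\Bigr)\ell<C_\alpha\Bigl(\frac{25}{12(2-\alpha)}+16\Bigr)\ell\le K_2.
\]
Also $K_3>0$, because $\rho_1\le L_g$. Hence $\lambda_*(p)\le\lambda(p)$, and Theorems \ref{th:moment} and \ref{th:as} apply. The last assertion follows by letting $p\downarrow0$ in \eqref{const}.
\end{proof}

\begin{remark}\label{re:counter}
Corollary \ref{cor} is false if $L_g$ is taken to be the Lipschitz constant of $g$. Let $n=2$, $y_0\ne0$, $f=0$ and
\[
g(y)=\sqrt2\begin{pmatrix}1&-1\\1&1\end{pmatrix}y.
\]
Then $g$ has Lipschitz constant $2$, and $|y^\top g(y)|^2=2|y|^4$. On that reading $L_g=\rho_1=2$, so \eqref{condZLS} holds for small $L_f>0$. However, $a(y)=b(y)=\sqrt2$ for $y\neq0$, and Theorem \ref{th:nonzero} and It\^o's formula give
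\[
\log\frac{|y(t)|}{|y_0|}=\sqrt2Z_t+\int_0^t\!\!\int_\R\Bigl[\frac12\log(1+2\sqrt2z+4z^2)-\sqrt2z\Bigr]N(ds,dz).
\]
This is an integrable L\'evy process. Pairing $z$ with $-z$ shows that its mean at time $1$ is $\frac12\int_0^\infty\log(1+16z^4)\,\nu(dz)>0$. By the strong law of large numbers $|y(t)|\to\infty$ almost surely, and by Fatou's lemma $\E|y(t)|^p\to\infty$.
\end{remark}

\section{Numerical example}

To compare the two criteria, take $\alpha=1.5$ and
\[
dy(t)=By(t)\,dt+A_\beta\,y(t-)\,dZ_t,\qquad
A_\beta=\begin{pmatrix}7.7&\beta\\-\beta&7.7\end{pmatrix},\quad
B=\begin{pmatrix}0.5&0.1\\0.05&0.45\end{pmatrix}.
\]
The assumptions hold with $\rho_1=59.29$, $L_g=59.29+\beta^2$ and $L_f\approx0.555$, the operator norm of $B$. The integral in \eqref{const} is a Beta integral, which gives
\[
\kappa_\alpha=\frac{\alpha2^{\alpha-1}\Gamma(\frac{1+\alpha}{2})}{\Gamma(\frac{3-\alpha}{2})}\approx1.569.
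\]
For $p=0.01$ we have $\Hh(p)\rho_1^{\alpha/2}\approx13.10$.

The case $\beta=0.1$ is the example of \cite[Section 6]{ZLS}. There $K_2\approx81.86$ and $K_3\approx145.26$, so the guaranteed decay rate is $\lambda_*(0.01)\approx2.90$. Formula \eqref{lambda} gives $K\approx4.35$ and $\lambda(0.01)\approx12.11$.

For $\beta=2$, condition \eqref{condZLS} fails: its left side is about $13.39$, while $K_2\sqrt{L_g-\rho_1}>160$. In this case $K\approx4.43$ and $\lambda(0.01)\approx3.69$. Theorems \ref{th:moment} and \ref{th:as} thus still give $p$th moment exponential stability for $p=0.01$ and almost sure exponential stability.

\begin{thebibliography}{9}
\bibitem{AS} D. Applebaum, M. Siakalli, Asymptotic stability of stochastic differential equations driven by L\'evy noise, J. Appl. Probab. 46 (2009) 1116--1129.

\bibitem{CWZZ} Z. Chao, K. Wang, C. Zhu, Y. Zhu, Almost sure and moment exponential stability of regime-switching jump diffusions, SIAM J. Control Optim. 55 (2017); arXiv:1706.03684.

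\bibitem{JS} J. Jacod, A. N. Shiryaev, Limit Theorems for Stochastic Processes, 2nd ed., Springer, 2003.

\bibitem{Kh} R. Khasminskii, Stochastic Stability of Differential Equations, 2nd ed., Springer, 2012.

\bibitem{Mao} X. Mao, Stochastic stabilization and destabilization, Systems Control Lett. 23 (1994) 279--290.

\bibitem{SY} P. Salminen, M. Yor, Tanaka formula for symmetric L\'evy processes, in: S\'eminaire de Probabilit\'es XL, Springer, 2007; arXiv:math/0501182.

\bibitem{Zh} X. Zhang, Almost sure exponential stabilization of linear stochastic systems driven by a general $\alpha$-stable process via discrete-time state feedback, arXiv:2611.04340 (2026).

\bibitem{ZLS} X. Zhang, H. Liu, G. Shen, Almost sure exponential stability of multi-dimensional stochastic systems driven by a symmetric $\alpha$-stable process, arXiv:2611.04308 (2026).
\end{thebibliography}

\section*{Note on attribution}

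The proof of Theorem \ref{th:as}, which reads the pathwise rate from the almost sure boundedness of a nonnegative supermartingale, follows Khasminskii \cite[Theorem 5.15]{Kh}. Chao et al. \cite[Theorem 3.4]{CWZZ} use the same argument for square integrable jumps.

\end{document}
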